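\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\vn}[1]{\left\|#1\right\|}
\newcommand{\osc}{\operatorname{osc}}
\def\qedp{\hfill{$\blacksquare$}}
\def\qed{\hfill{$\square$}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf A Short Proof of Synchronization in Networks of Identical Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scardovi and Sepulchre showed that a dynamic output feedback coupling
exponentially synchronizes identical, stabilizable and detectable linear systems
without exponentially unstable modes, provided that the communication graph has
bounded weights and is uniformly connected (in Moreau's integral sense). This
paper gives a short proof of their continuous-time theorem that assumes no
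consensus result. The graph enters through a single counting argument: after an
exponential rescaling the consensus variables can only increase, and in each time
window one of those below a fixed level gains a fixed amount. The remainder of
the proof is variation of constants.
\end{abstract}

\section{Introduction}
Agreement in a network of dynamical systems has two obstacles to overcome.
Information may travel along links that are directed and intermittent, and the
agents may drift apart under their own dynamics while they wait for it.

In the {\it synchronization} literature, the theorem of Scardovi and Sepulchre
\cite[Theorem 3]{ScSe} deals with both obstacles for $N$ copies of a linear system
$(A,B,C)$. If (i) the spectrum of $A$ lies in the closed left half-plane, (ii)
the system is stabilizable and detectable, and (iii) the graph has bounded weights
and is uniformly connected, then an observer-based coupling drives all the agents
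exponentially to one solution of $\dot x_0=Ax_0$. The design was later carried
over to non-identical agents \cite{WiSeAl}. The proof in \cite{ScSe} passes from
fully actuated agents to state feedback and then to output feedback. Its hard
step, exponential convergence of the time-varying consensus algorithm, is imported
from Moreau \cite{Mo}. A complete proof has to include that step.

In the {\it consensus} literature, this step is usually taken in one of two ways.
The first propagates trajectory bounds from node to node. Moreau \cite{Mo} proves a
two-sided trapping lemma for a partition of the nodes and applies it $N-1$ times.
Shi and Johansson \cite{ShJo} use Dini derivatives and a recursion of Gr\"onwall
estimates. Ancona, Bentaibi and Rossi \cite{AnBeRo} construct barrier functions,
derive an estimate across one link by a case analysis, and iterate it along paths.
The second way bounds the entries of products of stochastic matrices and then
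applies an ergodicity or contraction result; see \cite{JaLiMo,BlHeOlTs,Bu} for
discrete time. The simplified proof of Somarakis and Baras \cite{SoBa} adapts the
contraction coefficient to continuous time.

The present paper proves the full theorem of \cite{ScSe}, consensus step included,
from elementary facts on linear differential equations. The simplification is to
{\it add} the contributions of the links instead of multiplying them. Every node is
compared with the same fixed level, each time window gives a gain $\delta$ to some
node below that level, and it only remains to count the gains. A one-line integral
inequality replaces the trapping and barrier lemmas. There is no recursion of
bounds, no differentiation of maxima, and no product of stochastic matrices. The
output feedback loop is then treated directly, and state feedback is a special
case.

Several ingredients are borrowed. The coordinates for the closed loop come from
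\cite{ScSe}, and the use of $\max-\min$ is classical \cite{Mo}. The exponential
rescaling is the shift used in the uniformization of Markov chains \cite{Je}. The
monotonicity it produces is equivalent to the barrier of
\cite[Proposition 8]{AnBeRo}; that paper, which also uses the reflection made below
(as does \cite{ShJo}), is the closest to our argument. Following a growing set of
influenced nodes is a standard idea \cite{Mo,BlHeOlTs,Ch}, and the limit trajectory
is obtained from the usual dichotomy formula \cite{Co}. The contribution is the
additive count against one level, which we have not seen used for this purpose, and
the short complete proof that results from it.

Section \ref{sec:pre} fixes the setting and proves the consensus estimate. Section
\ref{sec:out} proves the theorem, and Section \ref{sec:state} specializes it to
state feedback. The later sections are not needed for the proof: Section
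\ref{sec:ext} relaxes two hypotheses, and Section \ref{sec:ex} shows why
connectivity must be measured by integrals of the weights.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation and Terminology}
There are $N\ge2$ agents. A symbol without its agent index, such as $x$, stands for
the column formed by $x_1,\ldots,x_N$. We write $I_n$ for the identity matrix,
$1_N$ for the vector of ones and $\otimes$ for the Kronecker product. Inequalities
between vectors are componentwise. For $z\in\RR^N$ let
\[
\osc z=\max_k z_k-\min_k z_k .
\]
The matrix $\Pi$ is defined by $(\Pi z)_k=z_k-z_1$. Thus $\Pi1_N=0$, and $M\Pi=M$
for every matrix $M$ with $M1_N=0$.

\subsection{Communication Graphs}
Agent $k$ listens to agent $j$ at time $t\ge0$ with a weight $a_{kj}(t)\ge0$, where
$a_{kk}=0$. The Laplacian $L(t)$ has entries $l_{kk}=\sum_j a_{kj}$ and
$l_{kj}=-a_{kj}$ for $j\neq k$, so that $L(t)1_N=0$. Throughout, the weights are
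measurable (for instance, piecewise continuous) and bounded, and $d$ is a constant
with
\[
l_{kk}(t)\le d\qquad\mbox{for all $k$ and $t$.}
\]
Solutions of differential equations are understood to be locally absolutely
continuous.

\begin{definition}\label{def:uc}
The graph is {\em uniformly connected} if there are $T>0$, $\delta>0$ and a node
$r$, the {\em root}, with the following property. For every $t\ge0$, each node other
than $r$ is the start of a path to $r$ whose consecutive nodes $k,j$ satisfy
\[
\int_t^{t+T}a_{kj}(\sigma)\,d\sigma\ge\delta .
\]
\end{definition}

The paths may change with $t$. This is the connectivity of the integrated graph in
\cite[Definitions 2 and 3]{ScSe}, with the threshold on its weights made explicit as
in the result \cite[Theorem 1]{Mo} on which \cite{ScSe} relies. Without some
threshold the synchronization theorem is false (Section \ref{sec:ex}). We need
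neither a dwell time nor the lower bound on nonzero instantaneous weights that is
assumed in \cite{ScSe}.

\subsection{Convergence of consensus algorithms}
Everything that we need about the graph concerns the scalar algorithm
\begin{equation}\label{cons}
\dot z=-L(t)z,\qquad z\in\RR^N .
\end{equation}

\begin{lemma}\label{le:cons}
Let the graph be uniformly connected, and put $\nu=\lceil1/\delta\rceil$,
$\tau=(N-1)\nu T$ and $q=1-\frac12e^{-d\tau}$. Along every solution of (\ref{cons}),
$\osc z$ is nonincreasing and
\[
\osc z(t_0+\tau)\le q\,\osc z(t_0)
\]
for all $t_0\ge0$. \qed
\end{lemma}
\emph{Proof:} The rescaled vector $w(t)=e^{d(t-t_0)}z(t)$ satisfies
\begin{equation}\label{w}
\dot w_k=(d-l_{kk})\,w_k+\sum_{j=1}^N a_{kj}\,w_j ,
\end{equation}
where all coefficients are nonnegative. If $z(t_0)\ge0$, the Picard iterates of
(\ref{w}) are nonnegative for $t\ge t_0$. Hence $w\ge0$, and by (\ref{w}) {\it every
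$w_k$ is nondecreasing}.

Together with $z$, each $\alpha z+\beta1_N$ with $\alpha,\beta\in\RR$ solves
(\ref{cons}). Preservation of nonnegativity therefore shows that $\min_k z_k$ cannot
decrease and $\max_k z_k$ cannot increase. This gives the first claim, and the second
if $\osc z(t_0)=0$. Otherwise we may normalize so that $\min_k z_k(t_0)=0$ and
$\max_k z_k(t_0)=2$. Replacing $z$ by $2\cdot1_N-z$ if necessary, we may also assume
$z_r(t_0)\ge1$.

Call node $k$ {\it low} while $w_k<1$. The root is never low. Suppose that some node
is low at time $t_0+\tau$, and hence on all of $[t_0,t_0+\tau]$. Divide this interval
into $(N-1)\nu$ windows $[t,t+T]$. In each window, the path from that node to the
root has consecutive nodes $k,j$ with $w_k(t)<1\le w_j(t)$, and (\ref{w}) gives
\begin{equation}\label{gain}
w_k(t+T)-w_k(t)\ge\int_t^{t+T}a_{kj}\,w_j\,d\sigma\ge\delta .
\end{equation}
Credit the window to one such $k$. Since $\nu\delta\ge1$, a node with $\nu$ credits
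is no longer low and receives no more. So each of the $N-1$ nodes other than the root
receives exactly $\nu$ credits, and none is low at the end, a contradiction.

Thus $w(t_0+\tau)\ge1_N$, and every $z_k(t_0+\tau)$ lies in $[e^{-d\tau},2]$, an
interval of length $2q$. \qedp

\medskip
Let $\Phi(t,\sigma)$ be the transition matrix of (\ref{cons}). Its columns are
solutions with oscillation $1$ at time $\sigma$. Since $q>1/2$, Lemma \ref{le:cons}
gives, for $t\ge\sigma\ge0$,
\begin{equation}\label{phi}
\bigl|(\Pi\Phi(t,\sigma))_{kj}\bigr|\le q^{\lfloor(t-\sigma)/\tau\rfloor}
\le2e^{-\mu(t-\sigma)},\qquad \mu=\frac1\tau\ln\frac1q>0 .
\end{equation}

\subsection{The Synchronization Problem}
The agents are
\begin{equation}\label{sys}
\dot x_k=Ax_k+Bu_k,\qquad y_k=Cx_k,\qquad k=1,\ldots,N,
\end{equation}
with $x_k\in\RR^n$, $u_k\in\RR^m$ and $y_k\in\RR^p$. They {\it synchronize
exponentially} under a given coupling if, for each closed-loop solution, there is a
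solution $x_0$ of $\dot x_0=Ax_0$ such that all the errors $x_k-x_0$ and all the
controls $u_k$ tend to zero exponentially.

\section{Synchronization of linear systems with output feedback}\label{sec:out}
The controller of \cite{ScSe} is
\begin{subequations}\label{cont}
\begin{align}
\dot\eta_k&=(A+BK)\eta_k+\sum_{j=1}^N a_{kj}(t)\,(\eta_j-\eta_k+\hat x_k-\hat x_j),
\qquad u_k=K\eta_k,\label{cont1}\\
\dot{\hat x}_k&=A\hat x_k+Bu_k+H(C\hat x_k-y_k).\label{cont2}
\end{align}
\end{subequations}
Stabilizability of $(A,B)$ and detectability of $(A,C)$ mean that gains $K$ and $H$ as
in the next statement exist. The statement is \cite[Theorem 3]{ScSe}, with the
uniformity of the convergence spelled out.

\begin{theorem}\label{th:main}
Let $A$ have no eigenvalue with positive real part, and let $K$ and $H$ be any
matrices for which $A+BK$ and $A+HC$ are Hurwitz. Let the graph have bounded weights
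and be uniformly connected. Then (\ref{sys}), (\ref{cont}) synchronizes
exponentially. More precisely, there are $c,\lambda>0$ such that, for every
$t_0\ge0$ and every closed-loop solution, some solution of $\dot x_0=Ax_0$ satisfies
\[
\vn{x_k(t)-x_0(t)}+\vn{\eta_k(t)}+\vn{x_k(t)-\hat x_k(t)}\le c\rho\,e^{-\lambda(t-t_0)}
\]
for all $k$ and $t\ge t_0$, where $\rho$ is the value of
$\max_k(\vn{x_k-x_1}+\vn{\eta_k}+\vn{x_k-\hat x_k})$ at $t_0$. \qed
\end{theorem}
\emph{Proof:} Say that a signal {\it decays} if its norm is at most
$c\rho\,e^{-\lambda(t-t_0)}$ for $t\ge t_0$, for some $c,\lambda>0$ independent of
$t_0$ and of the solution. If $f$ decays and
$\vn{G(t,\sigma)}\le c'e^{-\lambda'(t-\sigma)}$ with fixed $c',\lambda'>0$, then
$\int_{t_0}^tG(t,\sigma)f(\sigma)\,d\sigma$ decays. Indeed, we may assume
$2\lambda\le\lambda'$, and
\begin{equation}\label{conv}
\int_{t_0}^te^{-2\lambda(t-\sigma)}e^{-\lambda(\sigma-t_0)}\,d\sigma
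\le\lambda^{-1}e^{-\lambda(t-t_0)} .
\end{equation}

Put $e_k=x_k-\hat x_k$, $s_k=\hat x_k-\eta_k$ and $v_k=s_k-s_1$, so that
$v=(\Pi\otimes I_n)s$. At time $t_0$, the vectors $e_k$, $v_k$ and $\eta_k$ have norm
at most $2\rho$. Subtracting the equations in (\ref{sys}), (\ref{cont}) and using
$L\Pi=L$ gives
\begin{subequations}
\begin{align}
\dot e_k&=(A+HC)\,e_k,\label{e}\\
\dot s&=(I_N\otimes A-L(t)\otimes I_n)\,s-(I_N\otimes HC)\,e,\label{s}\\
\dot\eta&=(I_N\otimes(A+BK))\,\eta+(L(t)\otimes I_n)\,v.\label{eta}
\end{align}
\end{subequations}
We take these in order. By (\ref{e}), $e$ decays.

By the product rule, the transition matrix of (\ref{s}) is
$\Phi(t,\sigma)\otimes e^{A(t-\sigma)}$. Let
$G(t,\sigma)=\Pi\Phi(t,\sigma)\otimes e^{A(t-\sigma)}$. Since $\Phi1_N=1_N$, we have
$\Pi\Phi\Pi=\Pi\Phi$, and variation of constants yields
\[
v(t)=G(t,t_0)\,v(t_0)-\int_{t_0}^tG(t,\sigma)(I_N\otimes HC)\,e(\sigma)\,d\sigma .
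\]
The factor $e^{A(t-\sigma)}$ grows at most polynomially, so (\ref{phi}) gives
$\vn{G(t,\sigma)}\le c'e^{-\mu(t-\sigma)/2}$. By (\ref{conv}), $v$ decays.

In (\ref{eta}), $A+BK$ is Hurwitz and $L$ is bounded, so $\eta$ decays, again by
variation of constants and (\ref{conv}). Hence $u_k=K\eta_k$ decays, and so does
\[
x_k-x_1=v_k+(\eta_k-\eta_1)+(e_k-e_1).
\]

It remains to find $x_0$. Let $P$ be the spectral projection of $A$ for its
eigenvalues with nonnegative real part, and define
\[
g(t)=\int_{t_0}^te^{A(t-\sigma)}(I_n-P)Bu_1(\sigma)\,d\sigma
-\int_t^\infty e^{A(t-\sigma)}PBu_1(\sigma)\,d\sigma .
\]
The first term decays by (\ref{conv}). The norm of the second is at most
\[
c\rho\,e^{-\lambda(t-t_0)}\int_0^\infty\vn{e^{-A\theta}P}e^{-\lambda\theta}\,d\theta ,
\]
and this integral is finite because $e^{-A\theta}P$ grows at most polynomially. So
$g$ decays. Since $\dot g=Ag+Bu_1$, the function $x_0=x_1-g$ solves $\dot x_0=Ax_0$,
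and $x_k-x_0=(x_k-x_1)+g$ decays. \qedp

\begin{remark}
In the arXiv version of \cite{ScSe}, the equation for $s$ is printed without the term
$-(I_N\otimes HC)e$ of (\ref{s}). The estimation error does drive the consensus
dynamics. The proof above accounts for it, and the statement of the theorem is
unaffected.
\end{remark}

\section{Synchronization of linear systems with state feedback}\label{sec:state}
When the states are measured, the observer can be dropped. This recovers
\cite[Theorem 2]{ScSe}.

\begin{corollary}
Let $A$, $K$ and the graph be as in Theorem \ref{th:main}. Then the systems
(\ref{sys}) synchronize exponentially under the controller (\ref{cont1}) with $\hat x$
replaced by $x$. \qed
\end{corollary}
\emph{Proof:} Take $C=I_n$ and $H=-A-I_n$. Along any closed-loop solution, $\hat x=x$
satisfies (\ref{cont2}), so Theorem \ref{th:main} applies. \qedp

\section{Extensions and Generalizations}\label{sec:ext}
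Two hypotheses of Theorem \ref{th:main} can be relaxed with little change to the
proof. All the other hypotheses remain in force.

\subsection{Time-Varying Roots}
Suppose that the root in Definition \ref{def:uc} may depend on $t$, a situation treated
in \cite{ShJo} under a dwell-time assumption. Then Lemma \ref{le:cons} holds with
$\tau=N\nu T$ and the corresponding $q$, and Theorem \ref{th:main} follows as before.

To see this, normalize $z(t_0)$ to have minimum $0$ and maximum $2$, and follow both
$w^+=e^{d(t-t_0)}z$ and $w^-=e^{d(t-t_0)}(2\cdot1_N-z)$. Since $w_k^++w_k^-\ge2$, no
node is low for both vectors, so at most $N$ of their $2N$ components are low at $t_0$.
Suppose that each vector still has a low component at $t_0+\tau$. At the start of each
window, the current root is not low for one of the two vectors, and (\ref{gain})
credits a low component of that vector. Only the initially low components receive
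credits. Each receives at most $\nu$, and those that stay low receive fewer. The total
is less than the number $N\nu$ of windows, a contradiction. Hence $w^+\ge1_N$ or
$w^-\ge1_N$ at $t_0+\tau$, and in either case $\osc z(t_0+\tau)\le2q$.

\subsection{Weakly Unstable Linear Systems}
Theorem \ref{th:main} remains true if the eigenvalues of $A$ merely have real parts
smaller than the constant $\mu$ in (\ref{phi}). The hypothesis on the spectrum was used
only to bound $G$, which still decreases exponentially, at a possibly smaller rate. The
construction of $g$ is valid for every $A$. This gives an explicit, though
conservative, form of \cite[Remark 1]{ScSe}.

\section{Example}\label{sec:ex}
One might hope to replace Definition \ref{def:uc} by connectivity of the union of all
links that appear in $[t,t+T]$, however briefly. The conclusion then fails, even for
weights in $\{0,1\}$.

Take two scalar integrators, with $A=0$, $B=C=1$ and $K=H=-1$. Let
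$a_{12}=a_{21}=a(t)$, where $a=1$ on the intervals $[i,i+2^{-i}]$, $i=1,2,\ldots$, and
$a=0$ elsewhere. Both links appear in every window of length $2$, but
$\int_0^\infty a\,dt=1$. Start at time $0$ from $\eta=0$, $\hat x=x$ and $x_1-x_2=1$.
Then $e_1=e_2=0$, and $\Delta=s_1-s_2$ obeys $\dot\Delta=-2a\Delta$, so
$\Delta\to\exp(-2)$. The equations $\dot\eta_1=-\eta_1+a\Delta$ and
$\dot\eta_2=-\eta_2-a\Delta$ have integrable inputs, so $\eta\to0$. Therefore
$x_1-x_2\to\exp(-2)\neq0$.

\section{Conclusion}
The continuous-time theorem of Scardovi and Sepulchre on dynamic output feedback has
been proved from first principles, for all stabilizing gains, for agents without
exponentially unstable modes, and for uniformly connected graphs with bounded weights.
The network part of the argument consists of inequality (\ref{gain}) and a count. The
separate results of \cite{ScSe} on static coupling and on discrete-time and periodic
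systems have not been considered here.

\end{document}
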